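# Density of properly optimal elements and transitivity of continuous variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when Henig's density theorem holds for both optimality notions of a variable ordering structure. The ordering map is continuous on an open convex subset of a normed space. Its cones have nonempty interior and lie locally in a Bishop-Phelps cone. Properness is meant in Henig's sense, with lower semicontinuous enlargements. We prove that the properly minimal and the properly nondominated elements of every compact set are dense among its minimal and nondominated elements, respectively, if and only if both underlying relations are transitive. On the whole space this forces the cone to be constant. For smooth cones in $\mathbb R^n$, $n\ge3$, the density property is equivalent to the convexity of all upper images of compact convex sets. For Bishop-Phelps cones in these dimensions it forces the map to be constant unless all its cones are ellipsoidal. For the Euclidean norm we list all such maps with the property.

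**Key Words:** Vector optimization, variable ordering structure, proper efficiency, density theorem, Bishop-Phelps cone.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 52A20.

## 1 Introduction

A decision maker who accepts only bounded trade-offs discards some optimal solutions. For a fixed ordering cone, density theorems show that little is lost. Arrow, Barankin and Blackwell [1] proved the first such theorem for compact convex sets, and Henig [13] removed the convexity. Petschke [14] and Borwein and Zhuang [2] treated weakly compact sets and cones with a bounded base. Recent results and limitations can be found in [4, 11].

If the cone depends on the point, there are two relations and two kinds of optimal elements: the nondominated elements of Yu [15] and the minimal elements studied by Chen and Yang [3]. Neither relation need be transitive, see [7]. Eichfelder and Kasimbeyli [10] defined proper versions of both notions and characterized them by scalarization. Further characterizations and optimality conditions are due to Eichfelder and Gerlach [8] and to Durea, Florea and Strugariu [6]. We know of no published description of the ordering maps for which the proper elements are dense.

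In this paper we give one, for continuous maps whose cones have nonempty interior and lie locally in a Bishop-Phelps cone. Density holds for both notions on all compact sets exactly when both relations are transitive. The relations then coincide and form a partial order, and density extends to weakly compact sets. Nonconstant examples exist on suitable domains, but not on the whole space. For properly nondominated elements we have to add a semicontinuity requirement to the definition in [10], see Remark 2.2. One form of the theorem avoids this notion altogether.

The main work is to derive transitivity from density. Planar curves show that the two relations agree. The cones may then still twist around a common boundary line, and we turn any such twist into a curve in three dimensions on which density fails. No differentiability or strict convexity is assumed.

Some ingredients have classical counterparts. The proof that transitivity suffices follows the usual idea of adding a small linear term to a Tammer-Weidner functional, in its version for variable cones [3, 7]. For differentiable data, the absence of twist is the condition defining admissible line complexes in the work of Gelfand and Graev [12]. The hyperplane condition of Section 5 resembles the betweenness property of Dekel [5]. We use no results from these two papers.

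Section 2 fixes the assumptions and the optimality notions. Section 3 studies maps whose two relations agree. The characterization is proved in Section 4. In Section 5 we describe the resulting maps for smooth cones and for Bishop-Phelps cones in $\mathbb R^n$, $n\ge3$.

## 2 Preliminaries

Let $Y\neq\{0\}$ be a real normed space and $\Omega\subset Y$ a nonempty open convex set. We write $B(y,r)$ for closed balls and $T(A,z)$ for the contingent cone. For a cone $K$, the dual cone is $K^*$, and $K^\#$ is the set of continuous linear functionals that are positive on $K\setminus\{0\}$.

The Bishop-Phelps cone of $\phi\in Y^*$ is $C(\phi)=\{d\mid \|d\|\le\phi(d)\}$. If $\|\phi\|_*>1$, its interior is nonempty and is given by the strict inequality [10, Prop. 3.8].

### 2.1 Ordering maps

Throughout, $\mathcal D$ assigns to each $y\in\Omega$ a closed convex cone with nonempty interior, and the following conditions hold.

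- **(A1)** The set $\{(y,d)\mid d\in\mathcal D(y)\}$ is closed in $\Omega\times Y$.
- **(A2)** The set $\{(y,d)\mid d\in\operatorname{int}\mathcal D(y)\}$ is open.
- **(A3)** Each point of $\Omega$ has a neighborhood on which all cones $\mathcal D(y)$ lie in one Bishop-Phelps cone.

In $\mathbb R^n$ this means that the cones are pointed and vary continuously. In any normed space it covers the maps $\mathcal D(y)=C(\phi(y))$ of [9, 10] with $\phi$ continuous and $\|\phi(y)\|_*>1$. For $y,z\in\Omega$ we put
$$y\le_1z\iff z-y\in\mathcal D(y),\qquad y\le_2z\iff z-y\in\mathcal D(z).$$

By (A2) and (A3), each $\bar y\in\Omega$ has *local data* $R>0$, $e\in Y$, $\ell_0\in Y^*$ with
$$B(e,1)\subset\mathcal D(y)\subset C(\ell_0)\quad\text{for all }y\in B(\bar y,R)\subset\Omega. \tag{1}$$
For these $y$ and for $d\in Y$ we define
$$\tau(y,d):=\min\{t\in\mathbb R\mid d+te\in\mathcal D(y)\}.$$
By (1), $\tau$ is finite, and it is positively homogeneous and 1-Lipschitz in $d$. By (A1) and (A2) it is jointly continuous. It vanishes exactly for $d\in\partial\mathcal D(y)$.

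### 2.2 Optimality notions

**Definition 2.1.** Let $z\in A\subset\Omega$.

(a) $z$ is *nondominated* if no $a\in A\setminus\{z\}$ satisfies $a\le_1z$. It is *minimal* if no such $a$ satisfies $a\le_2z$.

(b) $z$ is *properly minimal* if there is a convex cone $K$ with $\mathcal D(z)\setminus\{0\}\subset\operatorname{int}K$ and $z-a\notin K$ for all $a\in A\setminus\{z\}$.

(c) $z$ is *properly nondominated* if there are convex cones $\mathcal K(y)$, $y\in\Omega$, such that $\mathcal K$ satisfies (A2), $\mathcal D(y)\setminus\{0\}\subset\operatorname{int}\mathcal K(y)$ for all $y$, and $z-a\notin\mathcal K(a)$ for all $a\in A\setminus\{z\}$.

The corresponding sets are denoted by $\mathrm{ND}(A)$, $\mathrm{Min}(A)$, $\mathrm{PMin}(A)$ and $\mathrm{PND}(A)$.

**Remark 2.2.** Parts (b) and (c) are the Henig notions of [10], except that (A2) is not required of $\mathcal K$ there. Without it, every nondominated $z$ would be proper, even for constant $\mathcal D$. Indeed, for $a\in A\setminus\{z\}$, separation and (A3) give $\ell\in\mathcal D(a)^\#$ with $\ell(z-a)<0$. One could take $\mathcal K(a)=\{\ell\ge0\}$, and $\mathcal K(y)=Y$ elsewhere.

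**Lemma 2.3.** *Let $A\subset\Omega$ be weakly compact, $z\in A$ and $\delta>0$.*

*(i) If $z\in\mathrm{PMin}(A)\cup\mathrm{PND}(A)$, then $T(A,z)\cap-\mathcal D(z)=\{0\}$.*

*(ii) If $z\in\mathrm{Min}(A)$ and $\operatorname{dist}(z-a,\mathcal D(z))\ge\delta\|z-a\|$ for all $a\in A$ near $z$, then $z\in\mathrm{PMin}(A)$.*

*(iii) If $z\in\mathrm{ND}(A)$ and $\operatorname{dist}(z-a,\mathcal D(a))\ge\delta\|z-a\|$ for all $a\in A$ near $z$, then $z\in\mathrm{PND}(A)$.*

*Proof.* (i) Suppose $a_j\to z$ in $A$ and $\lambda_j(z-a_j)\to v\in\mathcal D(z)\setminus\{0\}$ with $\lambda_j>0$. For large $j$ we then have $a_j\neq z$, and $z-a_j$ lies in $K$, respectively in $\mathcal K(a_j)$. This is a contradiction.

(ii) Take local data at $z$. We claim that for some $\delta'>0$,
$$\operatorname{dist}(z-a,\mathcal D(z))\ge\delta'\ell_0(z-a)\quad\text{for all }a\in A.$$
Otherwise there are $a_j\in A$ with $\operatorname{dist}(z-a_j,\mathcal D(z))<\ell_0(z-a_j)/j\to0$. By hypothesis, $\|z-a_j\|\ge r$ for some $r>0$ and all large $j$. Hence $\liminf\ell_0(z-a_j)\ge r$ by (1). A weak cluster point $a\in A$ satisfies $z-a\in\mathcal D(z)$ and $\ell_0(z-a)\ge r$, which contradicts minimality. Now take $K=\{0\}\cup\{d\mid\operatorname{dist}(d,\mathcal D(z))<\delta'\ell_0(d)\}$.

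(iii) We seek a continuous map $y\mapsto m_y\in\mathcal D(y)^\#$ with
$$m_a(z-a)\le\operatorname{dist}(z-a,\mathcal D(a))\quad\text{for all }a\in A.$$
Near each point of $\Omega$, a small positive multiple of the local functional $\ell_0$ will do. Near $z$ this is the hypothesis. Near another point of $A$, the right-hand side is bounded away from zero by (A1). Near a point outside the closed set $A$ the inequality imposes nothing.

The requirements are convex in $m_y$, so a partition of unity yields the map. Put
$$\mathcal K(y)=\{0\}\cup\{d\mid\operatorname{dist}(d,\mathcal D(y))<m_y(d)\}.$$
The distance is upper semicontinuous in $(y,d)$ by (A2), so $\mathcal K$ has all the required properties. □

Part (i) also holds for Borwein properly minimal elements, since $T(A,z)\subset T(A+\mathcal D(z),z)$. By [10, Remarks 5.3 and 5.6], $\mathrm{PMin}$ may therefore be read below in the sense of Henig, Benson or Borwein.

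## 3 Straight and transitive ordering maps

**Definition 3.1.** The map $\mathcal D$ is *straight* if $\le_1$ and $\le_2$ coincide. Equivalently, $v\in\mathcal D(y)$ implies $v\in\mathcal D(y+tv)$ for all $t\in\mathbb R$ with $y+tv\in\Omega$. We then write $\le$ for the common relation. The map is *transitive* if both $\le_1$ and $\le_2$ are transitive.

**Lemma 3.2.** *The following are equivalent, where $y$ and $y+tv$ range over $\Omega$.*

*(i) $\mathcal D$ is straight.*

*(ii) $v\in\operatorname{int}\mathcal D(y)$ implies $v\in\operatorname{int}\mathcal D(y+tv)$.*

*(iii) $v\in\partial\mathcal D(y)$ implies $v\notin\operatorname{int}\mathcal D(y+tv)$.*

*Proof.* Assume (i), and let $v\in\operatorname{int}\mathcal D(y)$ and $w=y+tv$. For $v'$ near $v$, (A2) gives $v'\in\mathcal D(w-tv')$, hence $v'\in\mathcal D(w)$. This proves (ii). Conversely, (ii) gives (i) by (A1), since each vector of $\mathcal D(y)$ is a limit of interior vectors.

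Clearly (ii) implies (iii). On a line of direction $v$, the conditions $v\in\operatorname{int}\mathcal D(\cdot)$ and $v\notin\mathcal D(\cdot)$ are both open. The line meets $\Omega$ in a connected set, so (iii) implies (ii). □

Straight maps are automatically locally Lipschitz.

**Lemma 3.3.** *Let $\mathcal D$ be straight and take local data at $\bar y$. There is $\rho\in(0,R/2]$ with*
$$|\tau(y,d)-\tau(y',d)|\le3\|y-y'\|\quad\text{for }y,y'\in B(\bar y,\rho),\ \|d\|\le\rho .$$

*Proof.* Put $\delta=\|y-y'\|$, $p=d+\tau(y,d)e\in\mathcal D(y)$ and $q=p+(y'-y)+\delta e$. For small $\rho$, the points $w=y-p$ and $w'=w+2q$ lie in $B(\bar y,R)$. Using straightness and (1) alternately, we obtain
$$p\in\mathcal D(w),\quad q\in\mathcal D(w),\quad q\in\mathcal D(w'),\quad q+\delta e\in\mathcal D(w').$$
Since $w'-(q+\delta e)=y'$, it follows that $q+\delta e\in\mathcal D(y')$. Adding $(y-y')+\delta e\in\mathcal D(y')$ gives $p+3\delta e\in\mathcal D(y')$. The claim follows by symmetry. □

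**Proposition 3.4.** *A transitive map is straight, and $\le$ is a partial order. Moreover,*
$$\mathcal D(y)+\mathbb Rv=\mathcal D(z)+\mathbb Rv\quad\text{whenever }y\le z,\ v=z-y. \tag{2}$$

*Proof.* Let $v\in\partial\mathcal D(y)$ and choose $\ell\in\mathcal D(y)^*\setminus\{0\}$ with $\ell(v)=0$. Let $w=y+tv\in\Omega$ and let $d\in\mathcal D(w)$ be small. If $t>0$, then $y\le_1w\le_1w+d$. If $t<0$, then $w-d\le_2w\le_2y$. In both cases $|t|v+d\in\mathcal D(y)$, so $\ell(d)\ge0$. Thus $\ell\in\mathcal D(w)^*$ and $v\notin\operatorname{int}\mathcal D(w)$. By Lemma 3.2, $\mathcal D$ is straight. Antisymmetry follows because the cones are pointed.

Now let $y\le z$ and $v=z-y$. For small $d\in\mathcal D(z)$ we have $y\le z+d$, so $v+d\in\mathcal D(y)$. For small $d\in\mathcal D(y)$ we have $y-d\le z$, so $v+d\in\mathcal D(z)$. This proves (2). □

**Example 3.5.** On $\Omega=\{y\in\mathbb R^3\mid y_1>0\}$ let
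$$\mathcal D(y)=\{d\mid d_1\ge0,\ d_2\ge0,\ y_1d_3\ge y_3d_1\}.$$
Both relations compare the criteria $(y_1,y_2,y_3/y_1)$ componentwise. Hence $\mathcal D$ is transitive and not constant.

## 4 Density of properly optimal elements

### 4.1 Transitivity implies density

**Theorem 4.1.** *If $\mathcal D$ is transitive and $A\subset\Omega$ is weakly compact, then, with closure in the norm topology,*
$$\mathrm{Min}(A)=\mathrm{ND}(A)\subset\operatorname{cl}\big(\mathrm{PMin}(A)\cap\mathrm{PND}(A)\big).$$

*Proof.* The equality follows from Proposition 3.4. After a translation, let $0\in\mathrm{Min}(A)$. Take local data at $0$, the number $\rho$ of Lemma 3.3, and $V=B(0,r)$ with $0<r\le\rho$ and $r\|e\|\le R$.

The function $f(y)=\tau(y,-y)$ is 4-Lipschitz on $V$, and $|f(y)|\le\|y\|$. For $y\in V$ and $|t|\le r$,
$$f(y)\le t\iff y\le te\iff y\in te-\mathcal D(te).$$
So $f$ is weakly lower semicontinuous on $V$, and by transitivity it is monotone. For $\varepsilon>0$, the function $u=f+\varepsilon\ell_0$ has a Lipschitz constant $L$ on $V$ and satisfies
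$$u(y')-u(y)\ge\varepsilon\|y'-y\|\quad\text{for }y\le y'\text{ in }V. \tag{3}$$
Let $z=z_\varepsilon$ minimize $u$ on $A\cap V$.

The sets $S_t=A\cap(te-\mathcal D(te))$ are weakly compact and decrease to $\{0\}$ as $t\downarrow0$. Hence $\sup_{S_t}|\ell_0|\to0$. Since $\|te-a\|\le\ell_0(te-a)$ on $S_t$, also $\sup_{a\in S_t}\|a\|\to0$.

From $u(z)\le u(0)=0$ we get $z\in S_t$ with $t=\varepsilon r\|\ell_0\|_*$. Therefore $z_\varepsilon\to0$ as $\varepsilon\downarrow0$. Let $\varepsilon$ be so small that $S_t\subset\operatorname{int}V$. Each $a\in A$ with $a\le z$ lies in $S_t$, so it equals $z$ by (3). Thus $z$ is minimal and nondominated.

Finally, let $a\in A$ be near $z$, and let $d\in\mathcal D(a)\cup\mathcal D(z)$ satisfy $\|z-a-d\|\le\|z-a\|$. Then $a+d$ and $z-d$ lie in $V$. By (3) and the choice of $z$,
$$\varepsilon\|d\|\le u(a+d)-u(z)\ \text{ if }d\in\mathcal D(a),\qquad \varepsilon\|d\|\le u(a)-u(z-d)\ \text{ if }d\in\mathcal D(z).$$
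Both right-hand sides are at most $L\|z-a-d\|$. Hence $\|z-a\|\le(1+L/\varepsilon)\|z-a-d\|$, and parts (ii) and (iii) of Lemma 2.3 apply. □

### 4.2 Density implies transitivity

We use only the following weak form of density:
$$\mathrm{Min}(A)\cup\mathrm{ND}(A)\subset\operatorname{cl}\big(\mathrm{PMin}(A)\cup\mathrm{PND}(A)\big). \tag{4}$$
A *test set* is a compact subset of $\Omega$ in an affine subspace of dimension at most three. The next example shows the obstruction that we have to detect.

**Example 4.2.** In Euclidean $\mathbb R^3$ let $\mathcal D(y)=C(\phi(y))$ with $\phi(y)=(-y_2,y_1,2)$. This map is straight, because $\langle\phi(y)-\phi(z),y-z\rangle=0$. Let $A$ be the parabolic arc $\gamma(s)=(\sqrt3s,s^2,s)$, $-1\le s\le0$.

Since $\|\gamma(s)\|>2|s|$ for $s<0$, the end point $0$ is minimal. On the other hand,
$$\langle\phi(\gamma(s)),\gamma'(s)\rangle=2+\sqrt3s^2\ge2\sqrt{1+s^2}=\|\gamma'(s)\|.$$
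By Lemma 2.3(i), no point other than $\gamma(-1)$ is proper. So (4) fails.

**Lemma 4.3.** *Let $z\in\Omega$, $v\in\mathcal D(z)\setminus\{0\}$ and $\ell\in\mathcal D(z)^*\setminus\{0\}$. Let $t_j\downarrow0$, and let $w_j\in\Omega$ lie in a line or plane through $z$. Suppose that $\ell(w_j)=\ell(z)$, that $(z-w_j)/t_j\to v$, and that*
$$w_{j+1}-w_j\in\operatorname{int}\mathcal D(w)\quad\text{for all }w\in[w_j,w_{j+1}],\ j\ge1. \tag{5}$$
*Then there is a test set $A$ with $z\in\mathrm{Min}(A)$ and $z\notin\operatorname{cl}(\mathrm{PMin}(A)\cup\mathrm{PND}(A))$.*

*Proof.* Choose $e\in\operatorname{int}\mathcal D(z)$, so that $\ell(e)>0$. By (A2) and compactness, each condition (5) survives small changes of its two end points. We can therefore choose $0<\rho_j\le t_j^2$ such that the points $a_j=w_j+\rho_je$ lie in $\Omega$ and still satisfy (5). Put
$$A=\{z\}\cup\bigcup_j[a_j,a_{j+1}].$$
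This is a test set. As $\ell>\ell(z)$ on all the segments, $z$ is minimal. We have $-v\in T(A,z)$, and $a_j-a_{j+1}\in T(A,a)$ for $a\in(a_j,a_{j+1}]$. By Lemma 2.3(i), only $a_1$ can be proper. □

**Proposition 4.4.** *If (4) holds for all test sets, then $\mathcal D$ is straight.*

*Proof.* Let $v\in\partial\mathcal D(y)\setminus\{0\}$ and take local data at $y$. The vectors $v$ and $e$ are linearly independent. By Peano's theorem there is a $C^1$ function $g$ on an interval around $0$ with
$$g(0)=0,\qquad g'(s)=\tau(\gamma(s),v),\qquad\text{where }\gamma(s):=y+sv+g(s)e.$$
For $s<t$, let $\mu(s,t)$ be the mean value of $g'$ on $[s,t]$. Then
$$\gamma(s)\le_1\gamma(t)\iff\mu(s,t)\ge g'(s),\qquad\gamma(s)\le_2\gamma(t)\iff\mu(s,t)\ge g'(t).$$
Let $a<b$. Since $\gamma'(s)\in\mathcal D(\gamma(s))\setminus\{0\}$, only $\gamma(a)$ can be a proper element of $\gamma([a,b])$. By (4), $\gamma(b)$ is therefore neither minimal nor nondominated in this set.

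Suppose $g'(a)<g'(c)$ for some $a<c$. Let $b$ be the first maximizer of $g'$ on $[a,c]$. Then $\mu(s,b)<g'(b)$ for $a\le s<b$, so $\gamma(b)$ is minimal, a contradiction. Thus $g'$ is nonincreasing.

Suppose next that $g'(a)>g'(c)$ for some $a<c$. Let $b$ be the first point of $[a,c]$ with $g'(b)=g'(c)$. Then $\mu(s,b)<g'(s)$ for $a\le s<b$, so $\gamma(b)$ is nondominated, again a contradiction.

Hence $g'\equiv g'(0)=0$, which means that $v\in\partial\mathcal D(y+sv)$ for small $|s|$. On each line of direction $v$, the condition $v\in\partial\mathcal D(\cdot)$ is thus open. It is closed in $\Omega$ by (A1) and (A2). By connectedness, Lemma 3.2(iii) holds. □

**Proposition 4.5.** *If $\mathcal D$ is straight and (4) holds for all test sets, then $\mathcal D$ is transitive.*

*Proof.* The main step is to prove
$$\operatorname{int}\mathcal D(y)\subset\operatorname{int}\mathcal D(z)+\mathbb Rv\quad\text{whenever }v=z-y\in\partial\mathcal D(z)\setminus\{0\}. \tag{6}$$
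By Lemma 3.2, $v$ is a boundary vector at every point of $[y,z]$. We may subdivide this segment and chain the inclusions. So we may assume that there is $e\in\operatorname{int}\mathcal D(y)\cap\operatorname{int}\mathcal D(z)$. We also assume $z=0$, so that $y=-v$.

Suppose (6) fails. The open convex cone $W=\operatorname{int}\mathcal D(0)+\mathbb Rv$ contains $e$ but not all of $\operatorname{int}\mathcal D(y)$. Hence there is $\eta\in\operatorname{int}\mathcal D(y)\cap\partial W$. Separation gives $\ell\in\mathcal D(0)^*\setminus\{0\}$ with $\ell(v)=\ell(\eta)=0$.

*Step 1. For each $\theta\in(0,1)$ and all sufficiently small $\beta>0$,*
$$v+\beta\eta\in\operatorname{int}\mathcal D(-\theta v). \tag{7}$$
Choose $c>0$ and an open neighborhood $N\subset\Omega$ of $-v$ such that $e$ and $\eta-ce$ lie in $\operatorname{int}\mathcal D(w)$ for all $w\in N$. Fix $\varepsilon>0$ so small that
$$\sigma:=\theta c-(1-\theta)\varepsilon>0\quad\text{and}\quad-(1+\lambda)v\in N,\quad\text{where }\lambda:=(1-\theta)\varepsilon/\sigma .$$
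Since $\eta+\varepsilon e\in W$, for small $\beta$ we have
$$p:=v+(1-\theta)\beta(\eta+\varepsilon e)\in\mathcal D(0)\quad\text{and}\quad-p\in N.$$
Straightness gives $p\in\mathcal D(-p)$, and hence
$$q:=p+\theta\beta(\eta-ce)=v+\beta\eta-\sigma\beta e\in\mathcal D(-p).$$
By the choice of $\lambda$, the point $w:=-p-\lambda q$ satisfies
$$w=-\theta v-(1-\theta+\lambda)(v+\beta\eta).$$
For small $\beta$ it lies in $N$. Straightness gives $q\in\mathcal D(w)$, so $v+\beta\eta=q+\sigma\beta e\in\operatorname{int}\mathcal D(w)$. The line through $w$ with this direction passes through $-\theta v$. Thus Lemma 3.2 yields (7).

*Step 2. A polygon that contradicts (4).* Put $\theta_k=2^{-k}$, $k\ge1$, and choose positive $\beta_k\to0$ such that (7) holds for $(\theta_k,\beta_k)$. For $t>0$ let
$$h(t)=\sup_k\beta_k(t-\theta_k),\qquad\gamma(t)=-tv-h(t)\eta .$$
Then $0<h(t)\le t\sup\{\beta_k\mid\theta_k<t\}$, so $h(t)=o(t)$ as $t\downarrow0$. On each compact subinterval of $(0,\infty)$ the terms tend to zero uniformly, so $h$ is there a maximum of finitely many of them.

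Choose a strictly decreasing sequence $t_j\to0$ such that $w_j:=\gamma(t_j)\in\Omega$ and $h$ equals a single term on each $[t_{j+1},t_j]$. If this is the $k$-th term, then $[w_j,w_{j+1}]$ lies on the line $-\theta_kv+\mathbb R(v+\beta_k\eta)$, and
$$w_{j+1}-w_j=(t_j-t_{j+1})(v+\beta_k\eta).$$
So (5) follows from (7) and Lemma 3.2. Moreover, $\ell(w_j)=0$ and $-w_j/t_j\to v$. Lemma 4.3 now contradicts (4). This proves (6).

*Step 3. Transitivity.* Let $b-d\le b\le z$ be points of $\Omega$. We must show that $b-d$ lies in $P:=z-\mathcal D(z)$. Since $P$ is closed and $\Omega$ is open, we may assume $d\in\operatorname{int}\mathcal D(b)$.

Let $y$ be the last point of $P$ on the segment from $b$ to $b-d$, and put $v=z-y\in\mathcal D(z)$. By Lemma 3.2, $d\in\operatorname{int}\mathcal D(y)$. Then $v+sd\in\mathcal D(z)$ for small $s>0$. This is clear if $v=0$ or $v\in\operatorname{int}\mathcal D(z)$, and it follows from (6) otherwise. So $y-sd\in P$ for small $s>0$, which forces $y=b-d$. □

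### 4.3 Characterization results

**Theorem 4.6.** *Under the assumptions of Section 2.1, the following are equivalent.*

*(i) $\mathrm{Min}(A)\subset\operatorname{cl}\mathrm{PMin}(A)$ and $\mathrm{ND}(A)\subset\operatorname{cl}\mathrm{PND}(A)$ for all compact $A\subset\Omega$.*

*(ii) The inclusions in (i) hold for all weakly compact $A\subset\Omega$.*

*(iii) $\mathrm{Min}(A)\cup\mathrm{ND}(A)\subset\operatorname{cl}\mathrm{PMin}(A)$ for all compact $A\subset\Omega$.*

*(iv) Inclusion (4) holds for all test sets.*

*(v) The relations $\le_1$ and $\le_2$ are transitive.*

*(vi) The relations $\le_1$ and $\le_2$ are one and the same partial order.*

*If $\Omega=Y$, these conditions hold if and only if $\mathcal D$ is constant.*

*Proof.* Proposition 3.4 gives the equivalence of (v) and (vi). By Theorem 4.1, (v) implies (i), (ii) and (iii), and each of these implies (iv). By Propositions 4.4 and 4.5, (iv) implies (v).

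Constant maps are transitive. Conversely, assume (vi) and $\Omega=Y$. If $y\le z$, then
$$z+\mathcal D(z)\subset y+\mathcal D(y)\quad\text{and}\quad y-\mathcal D(y)\subset z-\mathcal D(z).$$
Passing to recession cones gives $\mathcal D(y)=\mathcal D(z)$. By (1), all points near a given $\bar y$ have the common upper bound $\bar y+e$. Hence $\mathcal D$ is locally constant, and therefore constant. □

Density for minimal elements alone already rules out any bounded modification of a fixed cone.

**Corollary 4.7.** *Let $\Omega=Y$ and let $\mathcal D(y)=K$ outside a bounded set. If $\mathrm{Min}(A)\subset\operatorname{cl}\mathrm{PMin}(A)$ for all compact $A$, then $\mathcal D\equiv K$.*

*Proof.* Let $v\in\operatorname{int}\mathcal D(y)$. Suppose there is a first point $z$ on the ray $y+\mathbb R_+v$ with $v\notin\operatorname{int}\mathcal D(z)$. Then $v\in\partial\mathcal D(z)$. Lemma 4.3, with $w_j=z-t_jv$ and a functional supporting $\mathcal D(z)$ at $v$, gives a contradiction. So interior vectors remain interior in the forward direction. Every line begins and ends outside the bounded set, hence $\operatorname{int}K\subset\operatorname{int}\mathcal D(y)\subset\operatorname{int}K$. □

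**Remark 4.8.** Density for a single notion does not imply Theorem 4.6(v) in general. For $\mathcal D(y)=\{d\in\mathbb R^2\mid d_1\ge0,\ d_2\ge y_1d_1\}$, the relation $\le_1$ is transitive and $\tau$ is locally Lipschitz. For compact sets and nondominated elements, the proof of Theorem 4.1 uses only these two facts, with $S_t=\{a\in A\mid a\le_1te\}$. So $\mathrm{ND}(A)\subset\operatorname{cl}\mathrm{PND}(A)$ for all compact $A\subset\mathbb R^2$, although $\mathcal D$ is not constant.

## 5 The structure of transitive ordering maps

In this section $Y=\mathbb R^n$ with an arbitrary norm and $n\ge3$. By Theorem 4.6, each statement about transitive maps is also a statement about density.

### 5.1 Smooth cones and convex upper images

The *upper image* of $A\subset\Omega$ is
$$M(A)=\Omega\cap\bigcup_{a\in A}(a+\mathcal D(a)).$$
Its convexity appears as a hypothesis in [10, Remark 5.3]. We call a cone *smooth* if it has a unique supporting hyperplane at each nonzero boundary point.

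**Theorem 5.1.** *Consider the following statements.*

*(i) $M(A)$ is convex for every compact convex $A\subset\Omega$.*

*(ii) If $y,w\in\Omega$, $\ell\in\mathcal D(y)^*$ and $\ell(w)=\ell(y)$, then $\ell\in\mathcal D(w)^*$.*

*(iii) $\mathcal D$ is transitive.*

*Then (i) and (ii) are equivalent and imply (iii). If all cones $\mathcal D(y)$ are smooth, the three statements are equivalent.*

*Proof.* (i)⇒(ii). Let $\ell\ne0$ and $\Pi=\Omega\cap\{\ell=c\}$. By (A1), the set $S=\{y\in\Pi\mid\ell\in\mathcal D(y)^\#\}$ is open in $\Pi$. Suppose $\emptyset\ne S\ne\Pi$. Then $S$ contains a relatively open Euclidean ball $U$ with a boundary point $z\in\Pi\setminus S$. By (A2), $\ell\in\mathcal D(z)^*$, so the cone $F=\mathcal D(z)\cap\ker\ell$ contains some $d\ne0$. We may assume $z+d\in\Omega$.

The directions from $z$ into $U$ fill an open half-space of $\ker\ell$, which has dimension at least two. Since $F$ is closed and pointed, there is $y\in U$ with $y-z\notin F\cup\mathbb Rd$. Now
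$$M([y,z])\cap\Pi=[y,z]\cup\big((z+F)\cap\Omega\big).$$
This set misses the points of $(y,z+d)$ near $y$, contradicting (i). So $S$ is empty or equal to $\Pi$.

For $\ell\neq0$, $y$ and $w$ as in (ii), choose $\ell_k\in\mathcal D(y)^\#$ with $\ell_k\to\ell$, and $w_k\to w$ with $\ell_k(w_k)=\ell_k(y)$. Then $\ell_k\in\mathcal D(w_k)^\#$, and (A2) gives $\ell\in\mathcal D(w)^*$.

(ii)⇒(iii) and (i). Applying (ii) to a functional supporting $\mathcal D(y)$ at $v\in\partial\mathcal D(y)$ gives Lemma 3.2(iii). So $\mathcal D$ is straight.

Let $\ell\in\mathcal D(y)^*$, and let $a\le b$ with $\ell(a)\ge\ell(y)\ge\ell(b)$. At a point $w\in[a,b]$ with $\ell(w)=\ell(y)$ we have $b-a\in\mathcal D(w)$, so $\ell(b)\ge\ell(a)$. Hence the half-spaces $\{\ell\ge\ell(y)\}$ and $\{\ell>\ell(y)\}$ are upward closed in $\Omega$. The set $y+\mathcal D(y)$ is an intersection of such half-spaces, which gives (iii).

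Let $A$ be compact and convex, and let $z\in\Omega\setminus M(A)$. Separating $A$ from $z-\mathcal D(z)$ gives $\ell\in\mathcal D(z)^*$ with $\ell>\ell(z)$ on $A$, and hence on $M(A)$. Thus $M(A)$ is an intersection of $\Omega$ with half-spaces, which gives (i).

(iii)⇒(ii) for smooth cones. With $\Pi$ as above, the set $\{y\in\Pi\mid\ell\in\mathcal D(y)^*\}$ is closed in $\Pi$. We show that it is open. Take local data at one of its points $\bar y$, and note that $\ell(e)>0$. By Lemma 3.3,
$$m(y):=\min\{\ell(d)\mid d\in\mathcal D(y),\ \ell_0(d)=1\}$$
is Lipschitz on $V=\operatorname{int}B(\bar y,\rho)$.

Let $y\in V$ with $m(y)<0$, and let $d$ attain the minimum. The functional $\nu=\ell-m(y)\ell_0$ supports $\mathcal D(y)$ at $d$, and $\nu(e)\ge\ell(e)$. By (2) and smoothness,
$$\mathcal D(y-\rho d)+\mathbb Rd=\mathcal D(y)+\mathbb Rd\supset\{\nu>0\}.$$
Let $\eta\in\ker\nu$ and $\varepsilon>0$. For small $s>0$ the vector $d'=\rho d+s(\eta+\varepsilon e)$ lies in $\mathcal D(y-\rho d)$, and hence in $\mathcal D(y+s\eta+s\varepsilon e)$. Therefore
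$$m(y+s\eta+s\varepsilon e)\le m(y)+s\varepsilon\,\nu(e)/\ell_0(d').$$
Since $m$ is Lipschitz and $\varepsilon$ is arbitrary, the upper Dini derivative of $m$ at $y$ is nonpositive in all directions of $\ker\nu$.

A vector $\eta\in\ker\ell$ differs from an element of $\ker\nu$ by $\nu(\eta)e/\nu(e)$, and $|\nu(\eta)|=|m(y)|\,|\ell_0(\eta)|$. So the upper Dini derivative in direction $\eta$ is at most $C|m(y)|\,\|\eta\|$, with $C$ independent of $y$. By Gronwall's inequality, if $m$ is negative at a point of $V\cap\Pi$, it stays negative along the segment to $\bar y$. As $m(\bar y)\ge0$, we conclude that $m\ge0$ on $V\cap\Pi$. □

Smoothness cannot be dropped. In Example 3.5, $\ell=(0,1,1)$ lies in $\mathcal D(y)^*$ for $y=(1,0,0)$. At $w=(1,1,-1)$ we have $\ell(w)=\ell(y)$, but $\ell$ is negative on $(1,0,-1)\in\mathcal D(w)$.

### 5.2 Bishop-Phelps cones

A cone is *ellipsoidal* if it is the image of a circular cone under a linear isomorphism.

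**Theorem 5.2.** *Let $\mathcal D(y)=C(\phi(y))$, where $\phi\colon\Omega\to Y^*$ is continuous and $\|\phi(y)\|_*>1$.*

*(i) If $\mathcal D$ is transitive and at least one of its cones is not ellipsoidal, then $\mathcal D$ is constant. In particular, for a polyhedral norm only constant maps of this form are transitive.*

*(ii) For the Euclidean norm, $\mathcal D$ is transitive if and only if there are $\lambda\in\mathbb R$ and $b\in\mathbb R^n$ such that, for all $y\in\Omega$,*
$$\|\lambda y+b\|>1\quad\text{and}\quad\mathcal D(y)=\operatorname{cone}B(\lambda y+b,1).$$

*Proof.* Let $\mathcal D$ be transitive. Take local data at $\bar y$ and a basis $v_1,\dots,v_n$ of short vectors in $\partial\mathcal D(\bar y)$. Near $\bar y$, the vectors $v_i(y)=v_i+\tau(y,v_i)e$ form a basis, and they are Lipschitz in $y$ by Lemma 3.3. The equations $\phi(y)(v_i(y))=\|v_i(y)\|$ show that $\phi$ is locally Lipschitz. Hence it is differentiable almost everywhere.

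(i) A cone $\mathcal D(y)$ is ellipsoidal if and only if some quadratic form $Q\ne0$ vanishes on its boundary. For the nontrivial direction, choose an interior vector $e$ with, say, $Q(e)>0$. If $x\ne0$ is $Q$-orthogonal to $e$, then the plane spanned by $e$ and $x$ contains two independent boundary rays, so $Q(x)<0$. Thus $Q$ has signature $(1,n-1)$, and $\mathcal D(y)$ is one half of $\{Q\ge0\}$. By this criterion and the continuity of $\tau$, the set $G$ of points whose cone is not ellipsoidal is open.

For $v\in\partial\mathcal D(y)$, Lemma 3.2 gives $\phi(y+tv)(v)=\|v\|$ for small $|t|$. So wherever $\phi'(y)$ exists, the form $v\mapsto(\phi'(y)v)(v)$ vanishes on $\partial\mathcal D(y)$. Hence $\phi'$ is skew-symmetric almost everywhere in $G$. Smooth maps with skew-symmetric derivative are locally affine, and by mollification so is $\phi$ on $G$. Near $y_0\in G$ we can therefore write
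$$\phi(y_0+x)(d)=\phi(y_0)(d)+\omega(x,d)$$
with a skew-symmetric bilinear form $\omega$.

Suppose $\omega\ne0$. Choose $e_1,e_2\in\operatorname{int}\mathcal D(y_0)$ with $\omega(e_1,e_2)\ne0$. Since $n\ge3$, there is $k\ne0$ with $\omega(k,e_1)=\omega(k,e_2)=0$. The line $e_1+e_2+\mathbb Rk$ meets $\partial\mathcal D(y_0)$ at some $v$, and
$$\omega(v,e_1+e_2)=0,\qquad\omega(v,e_2)\ne0 .$$
Let $p$ be the directional derivative of $\|\cdot\|-\phi(y_0)$ at $v$. It is sublinear, and for small $|t|$,
$$\operatorname{int}\mathcal D(y_0+tv)+\mathbb Rv=\{\eta\mid p(\eta)<t\,\omega(v,\eta)\}.$$
By (2), this set does not depend on $t$. Thus $p(\eta)=0$ implies $\omega(v,\eta)=0$.

So $p$ has no zero on the two open half-spaces $\{\pm\omega(v,\cdot)>0\}$. Both contain points near $e_1+e_2$, where $p<0$. Hence $p<0$ on both, which contradicts $p(e_2)+p(-e_2)\ge0$.

Therefore $\phi$ is locally constant on $G$. For $y_0\in G$, the set $\{\phi=\phi(y_0)\}$ lies in $G$, so it is open and closed in $\Omega$. It follows that $\mathcal D$ is constant.

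(ii) Identify $Y^*$ with $Y$ and put $\psi=\phi/\sqrt{\|\phi\|^2-1}$. Then $\|\psi\|>1$, and comparing opening angles gives
$$\mathcal D(y)=\operatorname{cone}B(\psi(y),1),\qquad\mathcal D(y)^*=\{\ell\mid\|\ell\|\le\langle\ell,\psi(y)\rangle\}.$$
The cone determines $\psi(y)$. If $\psi(y)=\lambda y+b$, then Theorem 5.1(ii) holds, so $\mathcal D$ is transitive.

Conversely, let $\mathcal D$ be transitive and let $\phi$ be differentiable at $y$. The matrix $N=I-\phi(y)\phi(y)^\top$ is invertible. The outer normal of $\mathcal D(y)$ at a unit boundary vector $v$ is $v-\phi(y)=Nv$. By (2), $v-\phi(y+tv)$ stays parallel to it. Hence $v$ is an eigenvector of $N^{-1}\phi'(y)$.

For $n\ge3$ these vectors $v$ form a connected spanning set, so $\phi'(y)$ is a multiple of $N$. Direct differentiation gives
$$\psi'(y)=(\|\phi(y)\|^2-1)^{-1/2}N^{-1}\phi'(y).$$
Thus $\psi'(y)=\lambda(y)I$ almost everywhere. On small boxes each $\psi_i$ then depends only on $y_i$, and $\psi_1'(y_1)=\psi_2'(y_2)=\lambda(y)$ almost everywhere. So $\lambda$ is constant, and $\psi(y)=\lambda y+b$ on $\Omega$. □

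For $\lambda>0$, the cone in (ii) consists of the directions from a fixed ball outside $\Omega$ to the point $y$. This ball acts as a set of ideal points. For $\lambda<0$ the directions point from $y$ to a fixed ball, and $\lambda=0$ gives a constant cone.

## 6 Conclusions

For the continuous ordering maps of Section 2.1, Henig's density theorem holds for both optimality notions on all compact sets exactly when the structure is a single partial order. On the whole space only fixed cones remain. On smaller domains there are further examples, such as orders given by linear fractional criteria or by a ball of ideal points.

The necessity proof uses nonconvex sets and both optimality notions. We have not characterized density for one notion alone, for convex sets alone, or for the Benson and Borwein versions of proper nondominatedness.
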